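\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{{\rm E}}
\renewcommand{\P}{{\rm P}}
\newcommand{\Id}{{\rm Id}}
\newcommand{\tr}{\mathop{\rm tr}}
\newcommand{\ep}{\varepsilon}
\newcommand{\cl}[1]{{\mathcal #1}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\step}[1]{\par\medskip\noindent #1\enspace}
\newcommand{\pf}[1]{\par\medskip\noindent{\it Proof}#1.\enspace}
\newcommand{\finep}{\hfill$\blacksquare$\par\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{rem}{Remark}[section]

\begin{document}
\title{\bf Intermediate UMD spaces and martingale transforms of Gaussian vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that every centered Gaussian probability on a separable real Banach space of finite cotype $q$ is carried by a compactly embedded UMD space, which can be chosen of type $2$ and of any prescribed cotype $r>q$. Consequently, in such a space the martingale differences of a Gaussian vector are unconditional for every filtration, with a constant depending only on the space. Both this property and the existence of UMD supports characterize finite cotype. The main tool is a dimension-free weak type inequality for the conjugate function, in which sizes are measured by Gaussian width and mutual information.
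\end{abstract}

\noindent{\it AMS subject classification:} 60B11, 60G15, 46B09, 60G42

\noindent{\it Key words and phrases:} Gaussian probabilities, intermediate spaces, UMD spaces, cotype.

\section{Introduction}
Brownian paths on $[0,1]$ belong to the small H\"older spaces of exponent less than $\frac12$, and to the Sobolev spaces $W^{s,r}$ for $\frac1r<s<\frac12$. As Banach spaces these two families are very different. The H\"older spaces are isomorphic to $c_0$. The Sobolev spaces have type $2$ and cotype $r$, and they are UMD: there is $\beta<\infty$ such that
$$
\E\Bigl\|\sum_k\sigma_kd_k\Bigr\|^2\le\beta^2\,\E\Bigl\|\sum_kd_k\Bigr\|^2
$$
for all martingale difference sequences $(d_k)$ and all signs $\sigma_k$. These are the properties on which vector valued singular integrals and stochastic integration rest (see \cite{HNVW}).

Let now $\mu$ be a centered Gaussian probability on a separable real Banach space $E$, with reproducing kernel Hilbert space $\cl H$. Following Baldi \cite{Baldi}, call {\it intermediate space} a separable Banach space $\widetilde E$ such that $\mu(\widetilde E)=1$ and the embeddings $E\hookleftarrow\widetilde E\hookleftarrow\cl H$ are compact. Such spaces always exist (\cite{Baldi}; see \cite{ZS} for Fr\'echet spaces). Those of \cite{Baldi} are $\ell_1$ or $c_0$ sums of finite dimensional spaces, and the latter recover the H\"older spaces in the Wiener case. By an older result of Buldygin one can even ask for reflexivity (\cite{Bog}, \S3.6), but this puts no restriction on the finite dimensional subspaces.

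We ask when there is an intermediate space which is as good as a Sobolev space. Recall that $E$ has cotype $q\ge2$, with constant $C_q$, if
$(\sum\|x_i\|^q)^{1/q}\le C_q\E\|\sum\ep_ix_i\|$ for all finite families, the $\ep_i$ being independent random signs.

\begin{theorem}\label{main}
Let $2\le q<r<\infty$, let $E$ be a separable real Banach space of cotype $q$ and let $\mu$ be a centered Gaussian probability on $E$. Then there is an intermediate space $\widetilde E$ such that
\step{a)} $\widetilde E$ is UMD and has type $2$ and cotype $r$, with constants at most $C$;
\step{b)} $\|x\|\le\|x\|_{\widetilde E}$ on $\widetilde E$ and $\int\|x\|_{\widetilde E}\,d\mu\le C\int\|x\|\,d\mu$.

\medskip\noindent Here $C$ depends only on $q$, $r$ and $C_q$.
\end{theorem}

The hypothesis cannot be weakened: on every separable Banach space without finite cotype some Gaussian probability has no UMD intermediate space (Theorem \ref{equiv}).

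The closest earlier result is the classical theorem that all Gaussian probabilities on $E$ have a Hilbertian support if and only if $E$ has cotype $2$ (see \cite{CT}). If $E$ is a Banach lattice of finite cotype, Maurey's factorization theorem allows one to pass through an $L^r$ space. For general spaces of finite cotype we know of no earlier result, and $L^r$ spaces do not suffice (Remark \ref{rem-alpha}). The spaces obtained by interpolation between $E$ and $\cl H$, proposed in \cite{Baldi}, may have measure zero (Remark \ref{rem-int}). Note also that UMD is strictly stronger than the existence of a uniformly convex norm, even for lattices \cite{Bou}.

The central point of the proof is Lemma \ref{conj}. In its simplest form it concerns a function $u$ on the circle with values in a compact symmetric set $K\subset\R^d$, and its conjugate function $\tilde u$. If $G$ is an independent standard Gaussian vector, the mutual information between $\tilde u$ and $\tilde u+G$ is at most $10\,\E\sup_{x\in K}\langle x,G\rangle$. Thus $\tilde u$ obeys an information version of Sudakov's inequality for $K$, although its values can be far outside any fixed multiple of $K$. We use this as a weak type $(1,1)$ estimate, interpolate, and then extract a norm by a fixed point argument.

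In \S\ref{sec-mart} we deduce the result on Gaussian martingales. Theorem \ref{main} is proved in \S\ref{sec-main}, the lemmas being deferred to \S\ref{sec-lem}, and \S\ref{sec-rem} contains some examples.

Several ideas are borrowed. The decomposition into blocks is that of Gross, as used in \cite{Baldi}. Lemma \ref{conj} follows the subharmonic proof of Kolmogorov's weak type inequality; entire functions on tube domains were used in convex geometry by Nazarov \cite{Naz}. Relations between Gaussian width and information appear in the work of Liu \cite{Liu}. Lemma \ref{cot} is modelled on Pisier's factorization theorem \cite{Pis86b} and uses a coupling of Hua, Song and Tudose \cite{HST}. A different Gaussian argument for spaces of finite cotype recently settled Pisier's dichotomy problem \cite{AT}; we do not use it.

\section{Motivation: martingale transforms of Gaussian vectors}\label{sec-mart}
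Martingale differences in $E$ are in general not unconditional, even if $E$ is uniformly convex. The next result shows that the obstruction disappears when the terminal value is Gaussian. The filtration is arbitrary, so the differences need be neither Gaussian nor independent.

\begin{theorem}\label{equiv}
For a separable real Banach space $E$ the following are equivalent.
\step{a)} $E$ has finite cotype.
\step{b)} Every centered Gaussian probability on $E$ has a UMD intermediate space.
\step{c)} There is $C$ such that, for every centered Gaussian $E$-valued r.v. $X$, every filtration $(\cl F_k)_{0\le k\le l}$ and all signs $\sigma_k$,
$$
\E\Bigl\|\sum_{k=1}^l\sigma_k\bigl(\E(X|\cl F_k)-\E(X|\cl F_{k-1})\bigr)\Bigr\|\le C\,\E\|X\|\ .
$$
\end{theorem}

\pf{} Theorem \ref{main} shows that a) implies b). It also gives c): apply the UMD inequality in $\widetilde E$, then the equivalence of Gaussian moments and part b) of Theorem \ref{main}.

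Assume that a) fails. Then $E$ contains $2$-isomorphic copies of $\ell_\infty^n$ for every $n$ \cite{MP}. For each $k\ge1$ choose vectors $x_{k,i}$, $i\le2^k$, which are $2$-equivalent to $k^{-2}$ times the basis of $\ell_\infty^{2^k}$. With independent $N(0,1)$ coefficients, let $X_k=\sum_ig_{k,i}x_{k,i}$. Since $\E\|X_k\|=O(k^{-3/2})$, the series $X=\sum X_k$ converges. If $\widetilde E$ is an intermediate space for its law, then $\E\|X\|_{\widetilde E}<\infty$ by Fernique's theorem. Moreover $x_{k,i}=\E(g_{k,i}X)\in\widetilde E$, and $X_k$ is a conditional expectation of $X$. If $\widetilde E$ had cotype $r<\infty$, the sequence $2^{k/r}k^{-2}$ would therefore be bounded. As UMD spaces have finite cotype, b) fails.

To disprove c), consider the real martingale with $f_0=0$ and $f_1=\pm\frac13$ which moves from $a=\pm\frac13$ to $-a$ or $3a$ with equal probabilities, and stops at $\pm1$. If $g$ is an independent $N(0,1)$ r.v., then $|g|f_\infty$ is $N(0,1)$ and its conditional expectation given $f_0,\dots,f_k$ is $\sqrt{2/\pi}\,f_k$. With probability $2^{1-l}$ the martingale has not stopped by time $l$, and then $|\sum_{k\le l}(-1)^k(f_k-f_{k-1})|\ge l/3$. Take $2^l$ independent copies as the coordinates of a vector of $\ell_\infty^{2^l}$. The left side in c) is then at least of order $l$, while $\E\|X\|=O(\sqrt l)$.
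\finep

\section{Proof of the main result}\label{sec-main}
From now on $C$ denotes constants depending only on $q,r,C_q$. We write $|\cdot|$ for Euclidean norms, $G$ for a standard Gaussian vector and $\gamma$ for its law. The substance of Theorem \ref{main} is finite dimensional.

\begin{prop}\label{finite}
Let $\|\cdot\|$ be a norm on $\R^n$ of cotype $q$ with constant $C_q$, and let $r>q$. There is a norm $\tn{\cdot}\ge\|\cdot\|$ such that $\E\tn G\le C\,\E\|G\|$, whose UMD, type $2$ and cotype $r$ constants are at most $C$.
\end{prop}

\pf{ of Theorem \ref{main}} Let $X$ have law $\mu$. Choose $\xi_i\in E'$ such that the $g_i=\langle\xi_i,X\rangle$ form an orthonormal basis of the Gaussian space generated by $X$, and put $e_i=\E(g_iX)$. Then $(e_i)$ is an orthonormal basis of $\cl H$, $\langle\xi_i,e_j\rangle=\delta_{ij}$, and $X=\sum g_ie_i$ a.s. and in $L^1$ \cite{LT}. Group the terms in consecutive finite blocks $X_0,X_1,\dots$ with $\E\|X_k\|\le4^{-k}\E\|X\|$. Let $\cl H_k$ be the span of the $k$-th block, and $\tn\cdot_k$ the norm on it given by Proposition \ref{finite}. Define $\widetilde E$ as the space of sums $x=\sum x_k$, $x_k\in\cl H_k$, with
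$$
\|x\|_{\widetilde E}=2\Bigl(\sum_k4^k\tn{x_k}_k^2\Bigr)^{1/2}<\infty\ .
$$
We have $\sum\|x_k\|\le\|x\|_{\widetilde E}$, and the $\xi_i$ determine the $x_k$. So $\widetilde E$ is an $\ell_2$ sum of the spaces $\cl H_k$, injectively embedded in $E$. The properties in a) pass to $\ell_2$ sums. The bound $\sum2^k\E\tn{X_k}_k\le C\E\|X\|$ gives $\mu(\widetilde E)=1$ and b).

Finally $\sum_{k\ge l}\|x_k\|\le2^{-l}\|x\|_{\widetilde E}$, and for $h\in\cl H_k$ we have $\tn h_k\le2|h|_{\cl H}\E\tn{X_k}_k\le C4^{-k}|h|_{\cl H}\E\|X\|$. Hence both embeddings are norm limits of finite rank operators.
\finep

\subsection*{Information and width}
Let $\cl I(\cdot\,;\cdot)$ denote mutual information. We use freely the chain rule, the data processing inequality, and the subadditivity of information over conditionally independent observations. For a square integrable r.v. $V$ with values in $\R^d$ put
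$$
I(V)=\cl I(\ep V;\ep V+G),\qquad W(V)=\sup\E|\langle V,G'\rangle|=\sup\E\langle\ep V,G'\rangle\ .
$$
Here $V$, the random sign $\ep$ and $G$ are independent, whereas the suprema are over all standard Gaussian vectors $G'$, arbitrarily coupled with $(V,\ep)$. Both quantities depend only on the law of $\ep V$. The functional $W$ is a norm, it does not increase when $V$ is multiplied by a r.v. with values in $[-1,1]$, and $W(V)^2\le d\,\E|V|^2$. By Brenier's theorem \cite{Bre} there is a finite even convex function $f$, with $f(0)=0$ and Legendre transform $f^*$, such that
\begin{equation}\label{bren}
W(V)=\E f(G)+\E f^*(V)\ .
\end{equation}

We recall two facts of filtering theory (\cite{Dun}, \cite{LS}). Let $\cl G$ be a $\sigma$-algebra and $B$ a Brownian motion independent of $(V,\cl G)$. Put
$$
O_t=tV+B_t,\qquad\widehat V_t=\E(V\mid\cl G,\ O_s,s\le t),\qquad e(t)=\E|V-\widehat V_t|^2\ .
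$$
First, the information on $V$ carried by $(O_s)_{s\le t}$, or equivalently by $O_t$, is
\begin{equation}\label{duncan}
\cl I(V;O_t\mid\cl G)=\frac12\int_0^te(s)\,ds\ .
\end{equation}
Second, the innovation $\widehat G=B_1+\int_0^1(V-\widehat V_t)\,dt$ is a standard Gaussian vector, independent of $\cl G$ and measurable with respect to $\cl G$ and $(O_t)_{t\le1}$. Clearly $\E\langle V,\widehat G\rangle=\int_0^1e$.

Apply this to $\ep V$ with $\cl G$ trivial. As $e$ is nonincreasing, $t\mapsto I(\sqrt tV)$ is nondecreasing and concave, and
\begin{equation}\label{basic}
te(t)\le2I(\sqrt tV),\qquad 2I(V)\le\E|V|^2,\qquad2I(V)\le W(V)\ .
\end{equation}
Splitting $G$ into two independent halves gives
\begin{equation}\label{sub}
I(V+V')\le I(\sqrt2V)+I(\sqrt2V')\le2I(V)+2I(V')\ .
\end{equation}

Lastly, for a probability $\nu$ with finite second moment, let $c_\nu(x)$ be the relative entropy of $N(x,\Id)$ with respect to $\nu*\gamma$:
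$$
c_\nu(x)=-\E\log\int e^{\langle y-x,G\rangle-|y-x|^2/2}\,d\nu(y)\ .
$$
Then $\cl I(V;V+G)\le\E c_\nu(V)$, with equality if $\nu$ is the law of $V$. The formula shows that $\frac12|x|^2-c_\nu(x)$ is convex, and Jensen's inequality gives
\begin{equation}\label{cnu}
0\le c_\nu(x)\le-\log\int e^{-|y-x|^2/2}d\nu(y)\le\frac12\int|y-x|^2d\nu(y)\ .
\end{equation}

We need four lemmas, of which only the first involves the norm. Let $\cl D$ be the class of r.v.'s $Y$ such that $\E\psi(Y)\le\E\psi(G)$ for every convex $\psi$.

\begin{lem}\label{cot}
Let $\|\cdot\|$ be a norm on $\R^n$ of cotype $q$ with $\E\|G\|=1$, and let $s>q$. There is an orthogonal decomposition $\R^n=\bigoplus_{j\ge0}H_j$, with $\sum_j2^{-j}\dim H_j\le1$, such that
$$
\E\|Y\|\le C(q,s,C_q)\Bigl(\sum_j2^{-j}\E|Y_j|^2\Bigr)^{1/s}\qquad\mbox{for all }Y\in\cl D\ .
$$
Here $Y_j$ denotes the component of $Y$ in $H_j$.
\end{lem}

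\begin{lem}\label{dec}
Every square integrable $V$ can be written $V=V'+V''$, where $V',V''$ are functions of $V$ and
$$
W(V')+\E|V''|^2\le6\sum_{k\ge0}2^kI(2^{-k}V)\ .
$$
\end{lem}

\begin{lem}\label{conj}
Let $V,\widetilde V$ be bounded $\R^d$-valued r.v.'s such that
\begin{equation}\label{jensen}
\E\log|Z(V+i\widetilde V)|\ge\inf_{x\in\R^d}\log|Z(x)|
\end{equation}
for every entire function $Z$ on $\mathbb C^d$. Then $I(\widetilde V)\le5W(V)$.
\end{lem}

\begin{lem}\label{samp}
Let $(M_k,\cl F_k)_{0\le k\le l}$ be a square integrable martingale in $\R^d$ with differences $d_k$. Let $\tau\in\{1,\dots,l\}$ be conditionally independent of $\cl F_l$ given $\cl F_0$, and let $\pi_k=\P(\tau=k|\cl F_0)$. Then $I(d_\tau/\sqrt{\pi_\tau})\le10W(M_l)$.
\end{lem}

\pf{ of Proposition \ref{finite}} Assume $\E\|G\|=1$ and let $T$ be the unit ball of the dual norm. We shall enlarge $T$ to a convex body with good geometry and bounded Gaussian width. Primes on exponents denote conjugates. Fix $s$ and $p$ with $q<s<r$ and $r'<p<s'$, so that $1<p<2$, and take the decomposition of Lemma \ref{cot}.

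\step{a)} First step: a functional on random vectors. For square integrable $U$ put
$$
J(U)=\sum_j2^{-j}I(2^jU_j),\qquad\Theta(U)=\sum_{k\ge0}2^{kp}J(2^{-k}U)\ .
$$
These are finite by \eqref{basic}. From \eqref{sub}, and by a shift of the index $k$,
\begin{equation}\label{th1}
\Theta(U+U')\le2\Theta(U)+2\Theta(U'),\qquad\Theta(aU)\le4a^p\Theta(U)\quad(0<a\le1)\ .
\end{equation}
Apply Lemma \ref{dec} to $2^jU_j$ and use $W(V'')\le\dim H_j+\E|V''|^2$. Summing with the weights $2^{-j}$ we get
\begin{equation}\label{th2}
W(U)\le6\,\Theta(U)+1\ .
\end{equation}
Next we show that
\begin{equation}\label{th3}
\Theta(U)\le C\qquad\mbox{if $U$ takes its values in }T\ .
\end{equation}
We may assume $U$ symmetric. Fix $a>0$ and put $V_j=a2^jU_j$. Observe the paths $O^j_t=tV_j+B^j_t$, $t\le1$, in the order $j=0,1,\dots$, with independent Brownian motions $B^j$ in $H_j$. At stage $j$ take for $\cl G$ the $\sigma$-algebra $\cl G_j$ of the previous paths. Let $\iota_j=\cl I(U;O^j|\cl G_j)=\cl I(V_j;O^j|\cl G_j)$ and let $\widehat G_j$ be the innovation.

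The $\widehat G_j$ are independent, so $Y=\E(\sum_j\widehat G_j\mid U)$ belongs to $\cl D$. By \eqref{duncan} and the formula for the innovation, $\E\langle V_j,Y_j\rangle=2\iota_j$ and $\E|Y_j|^2\le2\iota_j$. Hence $\Lambda=2\sum2^{-j}\iota_j$ satisfies
$$
\Lambda=a\,\E\langle U,Y\rangle\le a\,\E\|Y\|\le Ca\,\Lambda^{1/s}\ ,
$$
that is $\Lambda\le Ca^{s'}$. By the chain rule $I(V_j)\le\iota_0+\dots+\iota_j$, so $J(aU)\le\Lambda$. As $p<s'$, \eqref{th3} follows.

Finally let $S$ be a linear operator between scalar $L^2$ spaces, acting coordinatewise on random vectors. Assume that, in every dimension,
\begin{equation}\label{weak}
\E|SV|^2\le L\,\E|V|^2,\qquad I(SV)\le L\,W(V)\ .
\end{equation}
Lemma \ref{dec}, \eqref{basic} and \eqref{sub} give $I(SV)\le12L\sum_l2^lI(2^{-l}V)$. Therefore
\begin{equation}\label{th4}
\Theta(SU)\le12L\sum_{k,l\ge0}2^{kp+l}J(2^{-k-l}U)\le12L\,\Theta(U)\sum_{l\ge0}2^{l(1-p)}\le CL\,\Theta(U)\ .
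\end{equation}

\step{b)} Second step: the test operators. Fix an integer $m$, to be chosen in the last step; the constants of steps b) to d) do not depend on it. We consider three kinds of operators, acting on functions $U$ on a finite probability space.
\begin{itemize}
\item[(i)] On $\{-1,1\}^l$, $SU=\sum\sigma_kd_k$. Here the $d_k$ are the martingale differences of $U$ for the coordinate filtration and the $\sigma_k$ are fixed signs.
\item[(ii)] On $\{-1,1\}^l$, $SU=d_\tau/\sqrt{\pi_\tau}$, where $\tau$ is an independent index with law $(\pi_k)$.
\item[(iii)] On $\mathbb Z/m\mathbb Z$, $SU(i)=m^{-1/p}\sum_{k=1}^m\ep_kU(i+k)$, with independent random signs $\ep_k$.
\end{itemize}
Given $\eta\in(0,1]$, a {\it test pair} is a pair $(U,\eta SU)$ with $S$ as above, or a constant pair $(0,t)$ with $t\in T$. We claim that there are $\eta,b>0$, depending only on $q,r,C_q$, such that
\begin{equation}\label{mix}
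2\Theta(U')\le\Theta(U)+b
\end{equation}
whenever the law of $(U,U')$ is a finite mixture of laws of test pairs.

Realize the mixture on the disjoint union $\Omega$ of the underlying spaces. Replace each cube of kind (i) by the torus $\mathbb T^l$, through the r.v.'s ${\rm sign}\cos\theta_k$. Then $U'=U^0+\eta(S_1U+S_2U+S_3U)$. Here $U^0$ has values in $T$, and $S_i$ acts as the given operator on the components of the $i$-th kind and as zero on the others. By \eqref{th1} and \eqref{th3}, it is enough to prove that $\Theta(S_iU)\le C\Theta(U)$ and then to take $\eta$ small.

For $S_1$ we use Bourgain's factorization \cite{Bou}. Let $\cl C_\sigma$ be the Fourier multiplier on $\mathbb T^l$ which annihilates constants and equals $-i\sigma_k\,{\rm sign}(\nu_k)$ at the frequency $\nu$, where $k$ is the last index with $\nu_k\ne0$. It is a real contraction of $L^2$, and $\cl C_{(1,\dots,1)}\cl C_\sigma V=-\sum\sigma_kd_k$.

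If $V$ is a trigonometric polynomial, the $k$-th martingale difference of $V+i\cl C_\sigma V$ is, for fixed $\theta_1,\dots,\theta_{k-1}$, a polynomial in $e^{i\sigma_k\theta_k}$ without constant term. Integrating successively in $\theta_l,\dots,\theta_1$ and using subharmonicity,
$$
\E\log|Z(V+i\cl C_\sigma V)|\ge\log|Z(\E V)|
$$
for entire $Z$. So \eqref{jensen} holds. This condition is trivial when $\widetilde V=0$ and is preserved by mixtures. Hence Lemma \ref{conj} applies to every operator on $L^2(\Omega)$ which is some $\cl C_\sigma$ on each torus and zero elsewhere. By density and \eqref{sub}, such an operator satisfies \eqref{weak} with $L=10$. Since $-S_1$ is a product of two of them, \eqref{th4} gives the bound.

The operator $S_2$ satisfies \eqref{weak} with $L=10$ by Lemma \ref{samp}. Here $\cl F_0$ contains the label of the component, the filtration is the coordinate one on the components of kind (ii), and it is constant and equal to the full $\sigma$-algebra on the others.

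Lastly $m^{1/p}S_3V$ is a sum of $m$ orthogonal terms, each of which has $W$-norm and $L^2$ norm at most those of $V$. So $m^{1/p}S_3$ satisfies \eqref{weak} with $L=m$, and \eqref{th4} and \eqref{th1} give $\Theta(S_3U)\le C\Theta(U)$. This proves \eqref{mix}.

\step{c)} Third step: from $\Theta$ to a function on $\R^n$. Let
$$
Q(x)=\frac12\sum_{k\ge0}\sum_j2^{kp-j}4^{j-k}|x_j|^2\ ,
$$
which is finite since $p<2$. Let $\cl K$ be the set of even functions $\Phi\ge0$ on $\R^n$ such that $Q-\Phi$ is convex and $\E\Phi(U)\ge\Theta(U)$ for every finitely valued $U$. These functions satisfy $\Phi\le\Phi(0)+Q$, so $\cl K\cap\{\Phi(0)\le b\}$ is compact for pointwise convergence. We claim that some $\Phi\in\cl K$ satisfies
\begin{equation}\label{modular}
2\E\Phi(U')\le\E\Phi(U)+b\qquad\mbox{for every test pair }(U,U')\ .
\end{equation}
Test pairs are finitely valued, and for the pair $(0,0)$ the inequality reads $\Phi(0)\le b$. By compactness it suffices to treat a finite family $(U^a,U'^a)_a$ containing $(0,0)$.

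For a probability vector $\lambda=(\lambda_a)$ let $(U^\lambda,U'^\lambda)$ be the corresponding mixture, and let $\nu_{jk}$ be the law of $2^{j-k}\ep U'^\lambda_j$. Put
$$
\Phi_\lambda(x)=\sum_{k\ge0}\sum_j2^{kp-j}c_{\nu_{jk}}(2^{j-k}x_j)\ .
$$
The properties of $c_\nu$ show that $\Phi_\lambda\in\cl K$ and $\E\Phi_\lambda(U'^\lambda)=\Theta(U'^\lambda)$. Each term is continuous in $\lambda$, and by \eqref{cnu} the series converges uniformly in $\lambda$. So the functions $h_a(\lambda)=2\E\Phi_\lambda(U'^a)-\E\Phi_\lambda(U^a)-b$ are continuous, and by \eqref{mix}
\begin{equation}\label{fan}
\sum_a\lambda_ah_a(\lambda)\le2\Theta(U'^\lambda)-\Theta(U^\lambda)-b\le0\ .
\end{equation}
Suppose that $\max_ah_a(\lambda)>0$ for every $\lambda$. By Brouwer's theorem the map $\lambda\mapsto(h_a^+(\lambda)/\sum_{a'}h_{a'}^+(\lambda))_a$ has a fixed point, and at this point \eqref{fan} fails. Hence for some $\lambda$ all the $h_a(\lambda)$ are nonpositive, which proves the claim.

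\step{d)} Fourth step: the norm. By \eqref{modular}, $\Phi\le b$ on $T$. Let
$$
K=\{\E\Xi:\ \Xi\mbox{ is finitely valued and }\E\Phi(\Xi)\le2b\}\ .
$$
This set is convex and symmetric, and it contains $T$. Taking $\Xi=x$ with probability $b/(b+\Phi(x))$ and $\Xi=0$ otherwise, we see that its gauge satisfies
\begin{equation}\label{gauge}
\|x\|_K\le1+\Phi(x)/b\ .
\end{equation}
Put $\tn y=\sup_{x\in K}\langle x,y\rangle$, so that $\tn y\ge\|y\|$. Given a finite subset of $K$, let $x(G)$ maximize $\langle x,G\rangle$ over it. There is a finitely valued $\Xi$ with $\E(\Xi|G)=x(G)$ and $\E\Phi(\Xi)\le2b$. By \eqref{th2},
$$
\E\langle x(G),G\rangle=\E\langle\Xi,G\rangle\le W(\Xi)\le6\E\Phi(\Xi)+1\le12b+1\ .
$$
Thus $\E\tn G\le12b+1$. In particular $K$ is bounded, and $\|\cdot\|_K$ and $\tn\cdot$ are dual norms.

Let $S$ be a test operator and let $U$ have values in $K$. Representing each value of $U$ as in the definition of $K$, we write $U$ as an average of functions $U^\xi$ on the same space, in such a way that the average of $\E\Phi(U^\xi)$ is at most $2b$. By convexity of the norm, \eqref{gauge} and \eqref{modular}, $\E\|\eta SU\|_K\le5/2$. So, with $L=3/\eta$,
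\begin{equation}\label{linfty}
\E\|SU\|_K\le L\max\|U\|_K\qquad\mbox{for every test operator $S$ and every }U\ .
\end{equation}

\step{e)} Last step: the geometry of $F=(\R^n,\|\cdot\|_K)$.

The operators (i) give the UMD property, by Burkholder's extrapolation \cite{Bur}, which we recall. Let $f$ be a dyadic martingale in $F$ with $f_0=0$ and differences $d_k$, let $g$ be its transform by signs, and let $f^*,g^*$ be the maximal functions. Note that $\|d_k\|_K$ is predictable. Fix $t>0$ and $\delta\le1/4$. Start $f$ when $\|g_k\|_K$ first exceeds $t$. Stop it as soon as $\|g_k\|_K>2t$, or $\|f_k\|_K>\delta t$, or $\|d_{k+1}\|_K>2\delta t$.

The resulting martingale is bounded by $4\delta t$, and its transform has norm at least $t/2$ on $\{g^*>2t,\ f^*\le\delta t\}$. Applying \eqref{linfty} conditionally on the past at the starting time,
$$
\P(g^*>2t,\ f^*\le\delta t)\le8L\delta\,\P(g^*>t)\ .
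$$
Take $\delta=1/(64L)$, integrate against $2t\,dt$ and use Doob's inequality. This bounds the transform in $L^2$ by a multiple of $L$. Dyadic martingales suffice for UMD \cite{HNVW}, so the UMD constant of $F$ is at most $C$.

The operators (ii) give cotype $2$. Let $a=\E\|\sum_{k\le l}\ep_kx_k\|_K$, so that $\|x_k\|_K\le a$. Stop the partial sums when their norm exceeds $2a$, which happens with probability at most $\frac12$. The stopped martingale is bounded by $3a$ and has $\E\|d_k\|_K\ge\frac12\|x_k\|_K$. By \eqref{linfty}, $\sum\sqrt{\pi_k}\|x_k\|_K\le6La$ for every probability vector $\pi$. Hence $(\sum\|x_k\|_K^2)^{1/2}\le6La$.

The operator (iii) gives $\E\|\sum_{k\le m}\ep_kx_k\|_K\le Lm^{1/p}\max\|x_k\|_K$. Now choose $m$ so that $m^{1/r'-1/p}>2L$. Then $F$ contains no $2$-isomorphic copy of $\ell_{r'}^m$. By the quantitative Maurey--Pisier theorem \cite{Pis83}, the stable type $r'$ constant of such a space, hence also its type $r'$ constant, is bounded in terms of $m$ and $r'$.

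It remains to pass to $F'=(\R^n,\tn\cdot)$, using standard dualities \cite{HNVW}. This space has the same UMD constant as $F$, and its cotype $r$ constant is controlled by the type $r'$ constant of $F$. Its type $2$ constant is controlled by the cotype $2$ and $K$-convexity constants of $F$, and the latter is controlled by the UMD constant.
\finep

\section{Proofs of the lemmas}\label{sec-lem}

\pf{ of Lemma \ref{conj}} Multiplying $(V,\widetilde V)$ by an independent sign preserves \eqref{jensen}, so we may assume this pair symmetric. Take $f$ as in \eqref{bren} and consider the entire function
$$
Z(z)=\int e^{\langle z,g\rangle-f(g)}\,d\gamma(g)\ ,
$$
the pairing being bilinear. For real $x$, Jensen's inequality gives $\log Z(x)\ge-\E f(G)$. Hence
\begin{equation}\label{lowZ}
\E\log|Z(V+i\widetilde V)|\ge-\E f(G)\ .
\end{equation}
We show that $Z$ cannot be this large on too many separated points.

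For $\zeta\in\mathbb C^d$ let $e_\zeta(g)=\exp(\langle\zeta,g\rangle-|{\rm Re}\,\zeta|^2)$. A Gaussian integration gives
\begin{equation}\label{gram}
\Bigl|\int e_\zeta\,\overline{e_{\zeta'}}\,d\gamma\Bigr|=e^{-|\zeta-\zeta'|^2/2}\ .
\end{equation}
Let $O=V+G_1$, with $G_1$ an independent standard Gaussian vector. Put $\widehat V=\E(V|O)$ and $\zeta=V-\widehat V+i\widetilde V$. The function $u(g)=\exp(\langle\widehat V,g\rangle-f(g)-f^*(\widehat V))$ depends only on $O$, and $0\le u\le1$ by Young's inequality. With $a(\zeta)=\int e_\zeta u\,d\gamma$ we have
$$
Z(V+i\widetilde V)=\exp\bigl(f^*(\widehat V)+|V-\widehat V|^2\bigr)\,a(\zeta)\ .
$$
As $\E f^*(\widehat V)\le\E f^*(V)$, we deduce from \eqref{lowZ}, \eqref{bren} and \eqref{basic} that
\begin{equation}\label{loga}
-\E\log|a(\zeta)|\le W(V)+\E|V-\widehat V|^2\le2W(V)\ .
\end{equation}

Now fix $O$. Let $\pi$ be the conditional law of $\zeta$ and put
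$$
\rho(\zeta)=\int e^{-|{\rm Im}\,\zeta-{\rm Im}\,\zeta'|^2/2}\,d\pi(\zeta')\ ,
$$
which is bounded below on the support of $\pi$. We use Selberg's form of Bessel's inequality. Let $\Sigma=\int|a|^2\rho^{-1}d\pi$, $w=\bar a/\rho$ and $v=\int w(\zeta)e_\zeta\,d\pi(\zeta)\in L^2(\gamma)$. Then $\Sigma=\int vu\,d\gamma\le\|v\|_2$. On the other hand \eqref{gram} and the inequality $2|w(\zeta)w(\zeta')|\le|w(\zeta)|^2+|w(\zeta')|^2$ give $\|v\|_2^2\le\int|w|^2\rho\,d\pi=\Sigma$. Thus $\Sigma\le1$, and by Jensen's inequality
$$
-\int\log\rho\,d\pi\le-2\int\log|a|\,d\pi\ .
$$
By \eqref{cnu}, the left side bounds the information between $\widetilde V$ and $\widetilde V+G$ under the conditional law. Averaging over $O$ and using \eqref{loga},
$$
I(\widetilde V)\le\cl I(\widetilde V;O)+\cl I(\widetilde V;\widetilde V+G\mid O)\le I(V)+4W(V)\le5W(V)\ .
$$
\finep

\pf{ of Lemma \ref{dec}} Use the filtering notation for $\ep V$, with $\cl G$ trivial. By symmetry $\E(\widehat V_1|\ep,V)=h(\ep V)$ for an odd function $h$. Put $V'=h(V)$ and $V''=V-V'$. Then $\E|V''|^2\le e(1)\le2I(V)$.

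Let $G'$ be a standard Gaussian vector coupled with $(\ep,V)$, and take $B$ independent of all three. Put $t_k=4^{-k}$, $I_k=I(2^{-k}V)$ and $G'_k=\E(G'|O_s,s\le t_k)$. A probability with mean $y$ has relative entropy at least $|y|^2/2$ with respect to $\gamma$. With the data processing inequality this gives $\E|G'_k|^2\le2I_k$. In particular $\E\langle\widehat V_{t_k},G'\rangle\to0$. Also, by \eqref{basic},
$$
\E|\widehat V_{t_k}-\widehat V_{t_{k+1}}|^2\le e(t_{k+1})\le2\cdot4^{k+1}I_k\ .
$$
Therefore
$$
\E\langle\ep V',G'\rangle=\E\langle\widehat V_1,G'\rangle=\sum_{k\ge0}\E\langle\widehat V_{t_k}-\widehat V_{t_{k+1}},G'_k\rangle\le4\sum_{k\ge0}2^kI_k\ .
$$
\finep

\pf{ of Lemma \ref{samp}} Multiply the martingale by an independent sign, adjoined to $\cl F_0$. Put $V=M_l$, $V'=d_\tau/\sqrt{\pi_\tau}$ and $w=W(V)$. Let $M^*=M_{\tau-1}+\lambda d_\tau$, where $\lambda$ is independent with density $2(1-\lambda)$ on $[0,1]$. Then $\E\psi(M^*)\le\E\psi(V)$ for convex $\psi\ge0$. With \eqref{bren} and Young's inequality this gives $W(M^*)\le w$.

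We first construct a matrix valued function $A$, with $0\le A\le\Id$, such that for an independent $G$
\begin{equation}\label{tangent}
\E\tr A(M^*+G)\le2w,\qquad\E\bigl|(\Id-A(M^*+G))V'\bigr|^2\le4w\ .
\end{equation}
Let $\kappa=2f^*$ with $f$ as in \eqref{bren}, so that $\E\kappa(V)+\E\kappa^*(2G)=2w$. Let
$$
\varrho(x)=\min_y\bigl(\kappa(y)+\tfrac12|x-y|^2\bigr)
$$
and let $P(x)$ be the minimizer. As is well known, $\varrho$ is convex, $\nabla\varrho(x)=x-P(x)$, and $A=DP$ is a.e. symmetric with $0\le A\le\Id$.

The function $h(x)=\E\varrho(x+G)-\E\varrho(G)$ is smooth, convex and even, hence nonnegative, and $D^2h(x)=\Id-\E A(x+G)$. We have $\varrho(x+G)\le\kappa(x)+\frac12|G|^2$ and $\varrho(G)\ge\frac12|G|^2-\kappa^*(G)$. So $h(x)\le\kappa(x)+\E\kappa^*(G)$ and $\E h(V)\le2w$. Taylor's formula along the martingale gives
$$
\E\langle D^2h(M^*)V',V'\rangle\le2\sum_k\int_0^1(1-t)\,\E\langle D^2h(M_{k-1}+td_k)d_k,d_k\rangle\,dt\le2\E h(V)\ .
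$$
As $(\Id-A)^2\le\Id-A$, this proves the second bound in \eqref{tangent}.

For the first one, write $P=P(x+G)$. Comparing with $y=x$ in the minimum, $\kappa(P)\le\kappa(x)+\langle G,P-x\rangle$. Also $2\langle G,P\rangle\le\kappa(P)+\kappa^*(2G)$. Hence, integrating by parts,
$$
\E\tr A(x+G)=\E\langle G,P\rangle\le\kappa(x)+\E\kappa^*(2G)\ ,
$$
and it remains to average over $x=M^*$.

Now apply \eqref{tangent} to the martingales $2^{-k}M$, $k\ge0$, with the same $\tau,\lambda$ and with independent Gaussian vectors $G_k$. We obtain matrices $A_k$, measurable with respect to $\cl G=\sigma(2^{-k}M^*+G_k,\ k\ge0)$, such that
$$
\E\tr A_k\le2^{1-k}w,\qquad\E|(\Id-A_k)V'|^2\le2^{k+2}w\ .
$$
By \eqref{basic}, $\cl I(V';\cl G)\le\sum_kI(2^{-k}M^*)\le w$. Observe $O_t=tV'+B_t$ with the side information $\cl G$. For $4^{-k-1}<t\le4^{-k}$ the estimator $A_kO_t/t$ shows that
$$
e(t)\le2^{k+2}w+2^{1-k}w/t\le12\cdot2^kw\ .
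$$
Thus $\int_0^1e\le18w$, and by \eqref{duncan} $I(V')\le\cl I(V';\cl G)+9w\le10w$.
\finep

\pf{ of Lemma \ref{cot}} For $\delta>0$ let
$$
\phi(\delta)=\sup\{\E\|Y\|:\ Y\in\cl D,\ \E YY^*\le\delta\,\Id\}\ .
$$
Let $\chi(\delta)$ be the supremum of $\E\|AG\|$ over the random matrices $A$, independent of $G$, with operator norm at most $1$ and $\E AA^*\le\delta\,\Id$. Both functions are at most $\min(1,c\sqrt\delta)$, for some $c$ depending on the norm. We prove that, for every integer $N\ge1$,
\begin{align}
\chi(\delta)&\le4C_qN^{-1/q}\bigl(\chi(N\delta)+N\chi(N\delta^2)\bigr)\ ,\label{recchi}\\
\phi(\delta)&\le4C_qN^{-1/q}\bigl(\phi(N\delta)+N\chi(\delta)\bigr)\ .\label{recphi}
\end{align}

\step{a)} A matrix inequality. This is a form of the quantum union bound \cite{Gao}. Let $0\le A_i\le\Id$ be symmetric, $P_0=\Id$ and $P_i=(\Id-A_i)P_{i-1}$. Then
\begin{equation}\label{prod}
\sum_{i\le N}P_{i-1}^*A_iP_{i-1}\le\Id,\qquad|v-P_Nv|^2\le2\langle v,v-P_Nv\rangle\le4\sum_{i\le N}\langle A_iv,v\rangle\ .
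\end{equation}
Indeed put $v_i=P_iv$ and $\Delta=\langle v,v-v_N\rangle$. Since $A_i\le\Id-(\Id-A_i)^2$,
$$
\sum\langle A_iv_{i-1},v_{i-1}\rangle\le|v|^2-|v_N|^2=2\Delta-|v-v_N|^2\ .
$$
This gives the first two inequalities. The last one follows by applying the Cauchy--Schwarz inequality to $\Delta=\sum\langle A_iv,v_{i-1}\rangle$.

\step{b)} Proof of \eqref{recchi}. Replacing $A$ by $(AA^*)^{1/2}$ we may assume $0\le A\le\Id$. Take independent copies $(A_i,G_i)$ of $(A,G)$, and form the products $P_i$ from the matrices $A_i^2$. By the cotype inequality,
$$
\frac{N^{1/q}}{C_q}\E\|AG\|\le\E\Bigl\|\sum_iA_iG_i\Bigr\|\le\E\Bigl\|\sum_iP_{i-1}^*A_iG_i\Bigr\|+\sum_i\E\|(\Id-P_{i-1})^*A_iG_i\|\ .
$$
Given the $A_i$, the first sum on the right is Gaussian with covariance at most $\Id$, by \eqref{prod}. Since $A_i$ is independent of $P_{i-1}$, the mean of this covariance is at most $N\delta\,\Id$. So this term is at most $\chi(N\delta)$. The matrix $R=\frac12(\Id-P_{i-1})^*A_i$ has norm at most $1$, and independence and \eqref{prod} give $\E RR^*\le N\delta^2\,\Id$. So each remaining term is at most $2\chi(N\delta^2)$.

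\step{c)} Proof of \eqref{recphi}. Take $Y$ as in the definition of $\phi(\delta)$. Approximating it by $(1-\ep)$ times a conditional expectation, we may assume that $Y$ is finitely valued and $Y/(1-\ep)\in\cl D$ for some $\ep>0$. For such $Y$, Proposition 3.3 of \cite{HST} provides a coupling with a standard Gaussian vector whose conditional law given $Y=y$ has mean $y$ and a positive log-concave density with respect to $\gamma$. By Caffarelli's theorem \cite{Caf}, this law is the image of $\gamma$ under a $1$-Lipschitz gradient $F_y$ of a convex function.

So, if $G$ is independent of $Y$, then $F_Y(G)$ has law $\gamma$. Moreover $\E F_y(G)=y$, and $A_y=\Id-DF_y$ satisfies $0\le A_y\le\Id$. By Poincar\'e's inequality,
$$
{\rm Var}\,\langle v,F_y(G)\rangle\le\E|DF_y(G)v|^2\le|v|^2-\E\langle A_y(G)v,v\rangle\ .
$$
The average of the left side over $y$ is $|v|^2-\E\langle v,Y\rangle^2$. Hence $\E A_Y(G)\le\delta\,\Id$. The Maurey--Pisier inequality \cite{Pis86a} states that $\E\|R(G)-\E R(G)\|\le\frac\pi2\E\|DR(G)G'\|$ for Lipschitz $R$ and an independent copy $G'$ of $G$. With $R(x)=F_y(x)-x$ it gives
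\begin{equation}\label{onestep}
\E\|F_Y(G)-G-Y\|\le2\chi(\delta)\ .
\end{equation}

Now take independent copies $Y^1,\dots,Y^N$ of $Y$ and an independent standard Gaussian vector $G_0$, and put $G_i=F_{Y^i}(G_{i-1})$. Each $G_i$ has law $\gamma$, so $\frac12(G_N-G_0)\in\cl D$. The maps $F_y$ preserve absolute continuity, so the chain rule holds a.e. The Jacobian of $G_0\mapsto G_N$ is thus the product $P_N$ formed from $A_i=A_{Y^i}(G_{i-1})$. Integration by parts and \eqref{prod} give
$$
\E\langle v,G_N-G_0\rangle^2=2\E\langle v,v-P_Nv\rangle\le4N\delta|v|^2\ .
$$
Therefore $\E\|G_N-G_0\|\le2\phi(N\delta)$. Summing \eqref{onestep} along the chain, $\E\|\sum Y^i\|\le2\phi(N\delta)+2N\chi(\delta)$. By symmetrization and cotype, the left side is at least $N^{1/q}\E\|Y\|/(2C_q)$. This proves \eqref{recphi}.

\step{d)} Conclusion. Fix $\alpha$ with $1/s<\alpha<1/q$, and $N$ with $4C_qN^{\alpha-1/q}\le\frac14$. The suprema $m_\chi$ of $\delta^{-\alpha}\chi(\delta)$ and $m_\phi$ of $\delta^{-\alpha}\phi(\delta)$ are finite. If $\delta^\alpha\le1/N$, \eqref{recchi} gives $\delta^{-\alpha}\chi(\delta)\le m_\chi/2$; otherwise $\delta^{-\alpha}\chi(\delta)\le N$. So $m_\chi\le N$, and then \eqref{recphi} gives $m_\phi\le N^2$.

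For $l\ge0$ consider the matrices $\E YY^*$ with $Y\in\cl D$ and $\E\|Y\|>N^22^{-l\alpha}$. They form a convex set, since $\cl D$ is stable under mixtures, and this set is disjoint from $\{\Sigma:\Sigma\le2^{-l}\Id\}$. By separation there is $D_l\ge0$ of trace $1$ such that $\E\langle D_lY,Y\rangle\ge2^{-l}$ for all these $Y$.

Let $D=\sum_l2^{-l(\alpha s-1)}D_l$, whose trace is bounded in terms of $\alpha s$. Given a nonzero $Y\in\cl D$, let $l$ be least such that $\E\|Y\|>N^22^{-l\alpha}$. Since $\E\|Y\|\le1$ we have $l\ge1$, and so
$$
\E\langle DY,Y\rangle\ge2^{-l\alpha s}\ge(2N^2)^{-s}(\E\|Y\|)^s\ .
$$
Normalize $D$ to have trace $\frac14$, add $\Id/(4n)$, and round the eigenvalues up to powers of $2$. The eigenspaces $H_j$ for the eigenvalues $2^{-j}$ give the required decomposition.
\finep

\section{Remarks and complements}\label{sec-rem}

\begin{rem}\label{rem-int}\rm
It is asked in \cite{Baldi} whether the interpolation spaces $G_\theta=(E,\cl H)_{\theta,\infty}$ are always intermediate, for all or for some $\theta\in(0,1)$. This can fail for every $\theta$, even in $E=\ell_2$. Let $X=(a_ig_i)_i$ with $a_i^2=1/(i\log^2(i+1))$. If $x\in G_\theta$, then $x=u+h$ with $\|u\|+a_n|h|_{\cl H}=O(a_n^\theta)$, so that $\sum_{i>n}x_i^2=O(n^{-\theta})$. But $\log n\sum_{i>n}a_i^2g_i^2$ tends to $1$ in probability. Hence $\mu(G_\theta)=0$.
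\end{rem}

\begin{rem}\label{rem-alpha}\rm
One cannot add Pisier's property $(\alpha)$ to the conclusion of Theorem \ref{main}. This property says that multiplying the $x_{ij}$ by arbitrary signs changes $\E\|\sum\ep_i\ep'_jx_{ij}\|$ by at most a constant factor.

Let $E$ be the Schatten class $S_q$, $2<q<\infty$, which has cotype $q$. Let $X$ be block diagonal with independent blocks $k^{-2}n^{-1/2-1/q}(g_{ij})_{i,j\le n}$, $n=2^k$. Then $X\in E$ a.s. If an intermediate space had property $(\alpha)$, we could replace $g_{ij}$ by $\ep_i\ep'_j|g_{ij}|$ in the $k$-th block and keep its expected norm in $E$ bounded. But the matrix $(\ep_i\ep'_j|g_{ij}|)$ has expected operator norm at least $n\sqrt{2/\pi}$, and $k^{-2}n^{1/2-1/q}\to\infty$. In particular, no intermediate space for this probability embeds isomorphically in a Banach lattice of finite cotype, such as $L^r$.
\end{rem}

\begin{rem}\rm
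The range $r>q$ in Theorem \ref{main} cannot be extended below $q$. In $E=\ell_q$ take $X=(a_ig_i)_i$, where $(a_i)\in\ell_q$ belongs to no $\ell_r$ with $r<q$. An intermediate space of cotype $r$ would force $\sum|a_i|^r<\infty$. Our proof says nothing about the endpoint $r=q$.
\end{rem}

\end{document}
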